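\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Numerically stable backpropagation by pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the gradient of a ReLU neural network computed in floating-point arithmetic is, up to small relative errors, the gradient of a nearby network. For backpropagation it is not: a single rounding error can make the result arbitrarily large although the true gradient is almost constant on a large neighbourhood of the weights. More generally, in the standard model of rounding, \emph{no} algorithm built from additions, subtractions, multiplications and comparisons is stable in this sense, even for four hidden neurons. We then construct an algorithm that is. It uses pivoting and one division per active neuron, runs in working precision, and needs the same number of operations as backpropagation up to a constant factor. For each input, its componentwise backward error is polynomial in the size of the network and does not depend on the weights.
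\end{abstract}

\noindent\textbf{Keywords:} Backpropagation, backward error analysis, pivoting, ReLU neural networks.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 65G50, 65D25, 68T07, 68Q17.

\section{Introduction}

Deep neural networks are trained with gradients that are computed by backpropagation in floating-point arithmetic. The algorithm owes this position to its cost: it delivers all partial derivatives for a constant multiple of the work of one evaluation \cite{RHW,BS}.

Karner, Kazeev and Petersen \cite{KKP} argue that the round-off in this computation limits what networks with the rectified-linear-unit (ReLU) activation can learn. They give networks in which cancellation destroys the computed values. They then model the computed update as the exact update with a relative perturbation, which they expect to grow quickly towards the input layer.

The examples in \cite{KKP} are ill-conditioned: changing one weight in its last digit already changes the answer completely. Numerical analysis separates this situation from a defect of the algorithm by asking whether the computed result is almost exact for almost the given data \cite[Section 1.5]{Higham}. This leads to two questions.

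\begin{quote}
\emph{Does backpropagation return, up to small relative errors, the gradient of a nearby network? If not, can such a gradient be computed at the same cost?}
\end{quote}

We show that the answer to the first question is no and the answer to the second is yes. We first fix the arithmetic and give an example.

\subsection{Floating-point arithmetic}

We use the standard model of rounding \cite[Section 2.2]{Higham}. For $\circ\in\{+,-,\times,/\}$, the computed result of an operation is
\begin{equation}\label{eq:model}
\fl(a\circ b)=(a\circ b)(1+\delta),\qquad |\delta|\le\eps,
\end{equation}
with a new $\delta$ in each operation. Comparisons and changes of sign are exact, and hence so are absolute values, minima and the ReLU. Overflow and underflow are excluded. Binary arithmetic with $p$-bit significands and rounding to nearest satisfies \eqref{eq:model} with $\eps=2^{-p}$. Applied to a longer expression, $\fl$ means that each of its operations is rounded.

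\subsection{Instability of backpropagation for a well-conditioned gradient}

The rounding errors of the forward pass can be attributed to the weights, and so can those of the backward pass. But the two passes require \emph{different} perturbations of the \emph{same} weights. The computed gradient therefore mixes two networks, and it need not resemble the gradient of either. The following example is proved in Appendix~\ref{app:example}.

\begin{proposition}\label{prop:example}
There is an absolute constant $c_*$ with the following property. Consider binary arithmetic with rounding to nearest and $\eps=2^{-p}$, $p\ge2$, and let $\Lambda\ge1$ be a power of two. There is a ReLU network with seven layers and at most two neurons per layer, whose nonzero parameters are signed powers of two, such that the following holds at the input $x=1$.
\begin{enumerate}[(a)]
\item Change each parameter by at most one tenth of the largest absolute value of a parameter in its layer. Then the exact derivative of the output with respect to the last bias is $1$, and all other entries of the exact gradient have absolute value at most $c_*\eps$.
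\item Backpropagation returns $-\Lambda$ as the derivative with respect to the first bias. Only one operation is inexact, and it belongs to the forward pass.
\end{enumerate}
\end{proposition}

In IEEE double precision one can take $\Lambda=2^{100}$ without overflow or underflow. By (a), the error is not a consequence of ill-conditioning of the gradient. By (b), a more precise backward pass does not remove it. A variant with all parameters bounded by $2$ is given in Remark~\ref{rem:bounded}.

\subsection{Contribution}

Our main result is a backward pass that agrees with the forward pass on one perturbed network. We call it \emph{pivoted backpropagation}.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
For a ReLU network with $P$ parameters and width $N$, pivoted backpropagation needs $O(P)$ operations per input. Up to a relative error $O(P\eps)$ in each entry, it returns the exact gradient of a single network whose parameters differ from the given ones by relative errors $O(NP\eps)$. That network reproduces the computed forward pass exactly.
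\end{theorem}

The implied constants are absolute. Nothing is assumed about the size of the weights, the amount of cancellation, or the distance of the preactivations from zero.

The algorithm rests on a conservation law. The products of the weights with their partial derivatives form a flow that is conserved at every hidden neuron. Backpropagation violates this law slightly at each neuron, and a violation that is small next to a large internal flow can dominate the flow elsewhere. We store the throughputs of the neurons in a layer as the row sums of a skew-symmetric matrix, so that rounding an entry moves flow but does not create any. Each neuron passes its row to the predecessor that contributes most to its preactivation, which we call its \emph{pivot}. A sequence of local updates then removes all cancellation from the row sums.

The derivatives are recovered from the throughputs by division. In exact arithmetic, divisions can be removed from any program that computes polynomials \cite{Strassen}. Our second result shows that they are needed for stability.

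\begin{theorem}[Informal version of Theorem \ref{thm:lower}]
In the model \eqref{eq:model}, no division-free algorithm for the gradient is stable, even for two hidden layers of two neurons, bounded weights and random rounding errors.
\end{theorem}

This covers reverse mode, forward mode and every other order of applying the chain rule, including orders that are chosen adaptively.

The scope of the positive result is as follows. It concerns fully connected networks without shared weights. For a batch of samples, each sample has its own perturbed network. Stability does not make an ill-conditioned gradient accurate. Finally, we count operations and make no claim about speed on parallel hardware.

\subsection{Related work}

The question comes from \cite{KKP}. The cancelling layers in Proposition~\ref{prop:example} are adapted from \cite[Proposition 1.1]{KKP}. We surround them with layers that make the exact gradient insensitive to the weights.

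The closest stability result is due to Griewank, Kulshreshtha and Walther \cite{GKW}. They prove that algorithmic differentiation is exact for a program whose \emph{elementary operations} are slightly perturbed. Such a program need not be a neural network, so their theorem is compatible with our negative results. Backward errors in terms of the weights were derived for the forward pass by Beuzeville, Buttari, Gratton and Mary \cite{BBGM}. Park, Park and Hwang \cite{PPH} show that floating-point networks can realise almost arbitrary pairs of values and computed gradients. The behaviour of automatic differentiation at and near kinks is studied in \cite{BBGP,LPA,Boustany}, and optimisation with perturbed forward and backward passes in \cite{KZY}. We know of no earlier algorithm of linear cost for which one componentwise perturbation of the parameters, of size independent of their values, accounts for the whole gradient.

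Several ingredients are known. The conservation law underlies layer-wise relevance propagation \cite{Bach} and the balancedness of gradient flow \cite{DHL}. The compatibility condition for explaining a left and a right matrix-vector product by one perturbation appears in \cite{KPJ}. Letting one entry of a row be determined by a conservation law is the idea of the Grassmann--Taksar--Heyman algorithm \cite{GTH}, where the data are nonnegative; here they have arbitrary signs. Impossibility results in the model \eqref{eq:model} were developed in \cite{DDH} for the accurate evaluation of a polynomial.

\section{Framework}

This section fixes the notation for networks and their gradients in Definition~\ref{def:nn}, and the notion of stability in Definition~\ref{def:stable}. Throughout, $\varrho(z)=\max\{0,z\}$.

\begin{definition}\label{def:nn}
Let $L\ge2$. A \emph{neural network} (NN) with architecture $(N_0,\dots,N_L)$, $N_L=1$, is a sequence $\Phi=((A_j,b_j))_{j=1}^L$ with $A_j\in\R^{N_j\times N_{j-1}}$ and $b_j\in\R^{N_j}$. We write $W_j=(b_j\mid A_j)=(w^j_{vu})$, where $1\le v\le N_j$ and $0\le u\le N_{j-1}$, so that column $0$ holds the biases. We set
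\[
P_j\coloneqq N_j(N_{j-1}+1),\qquad P\coloneqq\sum_{j=1}^LP_j,\qquad N\coloneqq\max_{0\le j\le L}N_j .
\]
For an input $x\in\R^{N_0}$, let $h^0_u=x_u$ for $u\ge1$, and $h^j_0=1$ for all $j$. The \emph{preactivations} and \emph{activations} are
\begin{equation}\label{eq:forward}
z^j_v=\sum_{u=0}^{N_{j-1}}w^j_{vu}h^{j-1}_u\quad(1\le j\le L),\qquad h^j_v=\varrho(z^j_v)\quad(1\le j<L),
\end{equation}
and the \emph{realisation} is $\mathrm R(\Phi)(x)=z^L_1$. The \emph{adjoints} $g^j_v$ and the \emph{gradient} $G(\Phi,x)=(G^j_{vu})$ are given by
\begin{equation}\label{eq:backward}
g^L_1=1,\qquad g^{j-1}_u=\mathbf 1_{\{z^{j-1}_u\ge0\}}\sum_{v=1}^{N_j}g^j_vw^j_{vu}\quad(j\ge2,\ u\ge1),\qquad G^j_{vu}=g^j_vh^{j-1}_u .
\end{equation}
\end{definition}

If no hidden preactivation vanishes, then $G^j_{vu}=\partial\,\mathrm R(\Phi)(x)/\partial w^j_{vu}$. At zero we follow the convention of \cite{KKP}. \emph{Backpropagation} is the evaluation of \eqref{eq:forward} and \eqref{eq:backward} in floating-point arithmetic, with the bias added last. Hats denote computed quantities.

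From \eqref{eq:backward} we obtain the conservation law $g^{j-1}_uz^{j-1}_u=\sum_vg^j_vw^j_{vu}h^{j-1}_u$ at every hidden neuron. Summing over $u\ge1$ gives
\begin{equation}\label{eq:conservation}
\langle g^{j-1},z^{j-1}\rangle=\langle g^j,z^j-b_j\rangle,\qquad 2\le j\le L .
\end{equation}

\begin{definition}\label{def:stable}
An array $\widehat G$ is an \emph{$\eta$-gradient} of $\Phi$ at $x$ if there is a NN $\wt\Phi$ of the same architecture such that, entry by entry,
\[
|\wt W_j-W_j|\le\eta\,|W_j|\quad(1\le j\le L),\qquad |\widehat G-G(\wt\Phi,x)|\le\eta\,|G(\wt\Phi,x)| .
\]
An algorithm is \emph{stable} for an architecture if there are $\kappa,\eps_0>0$ such that it returns a $\kappa\eps$-gradient for all $\eps\le\eps_0$, all $\Phi$ and $x$, and all rounding errors allowed by \eqref{eq:model}.
\end{definition}

This is the componentwise form of mixed forward-backward stability. The relative error in $\widehat G$ has to be allowed, because $G^j$ has rank at most one and a rounded outer product usually does not.

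We count rounding errors as in \cite{Olver}. Let $\bar\eps=-\ln(1-\eps)$ and write
\[
a\sim_kb\quad\text{if}\quad a=e^sb\ \text{ for some } |s|\le k\bar\eps .
\]
For arrays this is meant entrywise. The relation is symmetric and preserves signs and zeros. The indices add when relations are chained, multiplied or divided. We also use two elementary facts about sums.
\begin{enumerate}[(S1)]
\item A computed sum of $a_1,\dots,a_n$, in any order, equals $\sum_i\rho_ia_i$ with $\rho_i\sim_{n-1}1$.
\item If $a_i\sim_kb_i$ and the $b_i$ are all nonnegative or all nonpositive, then $\sum_ia_i\sim_k\sum_ib_i$.
\end{enumerate}

\section{The gradient computed by pivoted backpropagation}

Subsection~\ref{sec:one} describes the local update that removes cancellation. Subsection~\ref{sec:full} assembles the algorithm and states the main theorem, and Subsection~\ref{sec:gd} applies it to gradient descent. The proofs are in Appendices~\ref{app:aux} and~\ref{app:main}.

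\subsection{Removing cancellation in one neuron}\label{sec:one}

A \emph{flow on layer $j$} is a skew-symmetric matrix $C$ with indices in $\{0,\dots,N_j\}$. Its \emph{balance} is the vector $\beta(C)$ of row sums, $\beta_u(C)=\sum_aC_{ua}$. We write $E_{ab}=e_ae_b^T-e_be_a^T$; in particular, $E_{aa}=0$. For each pair $\{a,b\}$ at most one number is stored, so skew-symmetry is exact. Entries that have never been written are zero. They are not stored and are skipped in all sums.

A row is \emph{mixed} if it has a positive and a negative entry. If row $u$ is mixed, a \emph{shortcut at $u$} chooses $a,b$ with $C_{bu}>0$ and $C_{ua}>0$, sets $m=\min\{C_{bu},C_{ua}\}$, and assigns
\begin{equation}\label{eq:shortcut}
C_{bu}\leftarrow\fl(C_{bu}-m),\qquad C_{ua}\leftarrow\fl(C_{ua}-m),\qquad C_{ba}\leftarrow\fl(C_{ba}+m).
\end{equation}
In exact arithmetic this sends the amount $m$ from $b$ directly to $a$, instead of through $u$, and preserves the balance.

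\begin{lemma}\label{lem:shortcut}
Let $C^+$ be computed from $C$ by one shortcut at $u$.
\begin{enumerate}[(i)]
\item Unmixed rows stay unmixed, zero rows stay zero, and the number of nonzero entries in row $u$ decreases.
\item For every flow $\wt C^+\sim_kC^+$ there is a flow $\wt C\sim_{k+1}C$ with $\beta(\wt C)=\beta(\wt C^+)$.
\end{enumerate}
\end{lemma}

Part (ii) says more than that one shortcut is backward stable. \emph{Every} relative perturbation of its output can be moved to its input without amplification, although \eqref{eq:shortcut} contains subtractions. For this reason the errors of successive steps only add up.

\subsection{Stability of the full backward pass}\label{sec:full}

The algorithm maintains a flow $C^j$ whose balance at each neuron $v$ represents $g^j_vz^j_v$.

\begin{definition}[Pivoted backpropagation]\label{def:alg}
Run the usual forward pass, with any order of summation:
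\[
\hat t^j_{vu}=\fl(w^j_{vu}\hat h^{j-1}_u),\qquad \hat z^j_v=\fl\Big(\sum_u\hat t^j_{vu}\Big),\qquad \hat h^j_v=\varrho(\hat z^j_v),
\]
where $\hat h^0=h^0$ and $\hat h^j_0=1$. The \emph{pivot} $\pi_j(v)$ of a neuron $v\ge1$ is the smallest $u\in\{0,\dots,N_{j-1}\}$ that maximises $|\hat t^j_{vu}|$. Put $\pi_j(0)=0$.

Set $\hat g^L_1=1$ and $C^L=\hat z^L_1E_{10}$. For $j=L,\dots,2$, write $\pi=\pi_j$ and perform three steps.
\begin{enumerate}
\item \emph{Transfer.} Compute $F^j_{vu}=\fl(\hat g^j_v\hat t^j_{vu})$ for $v\ge1$ and $u\ne\pi(v)$. Compute the flow $D^{j-1}=\fl(T_j(C^j,F^j))$ on layer $j-1$ entry by entry, where
\begin{equation}\label{eq:transfer}
T_j(C,F)\coloneqq\sum_{0\le v<v'\le N_j}C_{vv'}E_{\pi(v)\pi(v')}+\sum_{v=1}^{N_j}\ \sum_{u\ne\pi(v)}F_{vu}E_{u\,\pi(v)} .
\end{equation}
\item \emph{Shortcuts.} Visit the rows $u\ge1$ of $D^{j-1}$, first those outside the range of $\pi$ and then the others. At each $u$, apply shortcuts at $u$ until the row is unmixed. Call the result $C^{j-1}$.
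\item \emph{Adjoints.} For $u\ge1$, set
\[
\hat g^{j-1}_u=\begin{cases}
\fl\big(\beta_u(C^{j-1})/\hat h^{j-1}_u\big)&\text{if }\hat z^{j-1}_u>0,\\
\fl\big(\sum_v\hat g^j_vw^j_{vu}\big)&\text{if }\hat z^{j-1}_u=0,\\
0&\text{if }\hat z^{j-1}_u<0.
\end{cases}
\]
\end{enumerate}
Return $\widehat G^j_{vu}=\fl(\hat g^j_v\hat h^{j-1}_u)$ for all $j,v,u$.
\end{definition}

The order in Step 2 keeps the cost linear even when adjacent layers have very different widths.

\begin{lemma}\label{lem:cost}
Let $2\le j\le L$. Iteration $j$ makes at most $2P_j$ shortcuts, and $C^{j-1}$ has at most $4P_j$ stored entries. Every row $u\ge1$ of $C^{j-1}$ is unmixed, and it is zero if $\hat h^{j-1}_u=0$. The whole algorithm uses $O(P)$ floating-point operations and comparisons.
\end{lemma}

Repeated use of Lemma~\ref{lem:shortcut} shows that the computed flows are close to flows that are conserved exactly.

\begin{proposition}\label{prop:shadow}
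There are flows $\wt C^j\sim_{14P}C^j$, $1\le j\le L$, and arrays $\wt F^j\sim_{14P}F^j$, $2\le j\le L$, such that $\wt C^L=C^L$ and, in exact arithmetic,
\begin{equation}\label{eq:shadow}
\beta(\wt C^{j-1})=\beta\big(T_j(\wt C^j,\wt F^j)\big),\qquad 2\le j\le L .
\end{equation}
\end{proposition}

To obtain a network from these flows, we adjust the non-pivot weights so that they carry $\wt F^j$. We then adjust each pivot weight to restore the computed preactivation. This last change is relatively small because the pivot term is the largest in its sum.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a NN, let $x\in\R^{N_0}$, and assume that $\eta\coloneqq40NP\eps\le1/4$. Pivoted backpropagation uses $O(P)$ floating-point operations and comparisons. For all rounding errors allowed by \eqref{eq:model}, there is a NN $\wt\Phi$ of the same architecture such that
\begin{enumerate}[(i)]
\item $|\tilde w^j_{vu}-w^j_{vu}|\le\eta\,|w^j_{vu}|$ for all weights and biases;
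\item the exact preactivations of $\wt\Phi$ at $x$ are the computed numbers $\hat z^j_v$;
\item $\widehat G\sim_{15P}G(\wt\Phi,x)$, and hence $|\widehat G-G(\wt\Phi,x)|\le18P\eps\,|G(\wt\Phi,x)|$ entrywise.
\end{enumerate}
In particular, pivoted backpropagation is stable for every architecture, with $\kappa=40NP$.
\end{theorem}

\begin{remark}
All signs and zeros of $\widehat G$ are those of $G(\wt\Phi,x)$, and vanishing parameters of $\Phi$ also vanish in $\wt\Phi$. By (ii), $G(\wt\Phi,x)$ is a classical gradient whenever no computed hidden preactivation is zero. For the network of Proposition~\ref{prop:example}, the theorem gives an error $O(\eps)$ in every entry, uniformly in $\Lambda$, once $\eta\le1/10$.
\end{remark}

\begin{remark}[Backpropagation as the algorithm without pivoting]
Suppose that we always take $\pi_j(v)=0$. Then no shortcuts occur, and Definition~\ref{def:alg} becomes backpropagation, apart from a factor $\hat h^{j-1}_u$ that is multiplied in and divided out. Backpropagation thus always pivots on the bias.

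This also explains when it works well. Each weight enters the recursion for the adjoints once and can absorb the errors of that recursion through a relative change $O(N\eps)$. The computed preactivations are then restored by changing the bias $w^j_{v0}$ by $O(N\eps)\sum_u|w^j_{vu}\hat h^{j-1}_u|$. The ratio of this sum to $|w^j_{v0}|$ plays the part of the growth factor in Gaussian elimination.
\end{remark}

\subsection{The computed gradient descent update}\label{sec:gd}

Let $(x_i,y_i)_{i=1}^M$ be training samples. For the square loss, the exact update contributed by sample $i$ is $U_i(\Phi)=2(\mathrm R(\Phi)(x_i)-y_i)\,G(\Phi,x_i)$. Let $\hat z_i$ and $\widehat G_i$ be the output and the gradient computed by pivoted backpropagation at $x_i$, and let
\[
\widehat U=\fl\Big(\Big(\sum_{i=1}^M2(\hat z_i-y_i)\widehat G_i\Big)\Big/M\Big).
\]

\begin{corollary}
If $\eta=40NP\eps\le1/4$, then there are NNs $\wt\Phi_1,\dots,\wt\Phi_M$, each satisfying Theorem~\ref{thm:main}(i), such that
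\[
\widehat U=\frac1M\sum_{i=1}^MV_i\qquad\text{with}\qquad V_i\sim_{15P+M+3}U_i(\wt\Phi_i).
\]
\end{corollary}

Indeed, $\hat z_i=\mathrm R(\wt\Phi_i)(x_i)$ by Theorem~\ref{thm:main}(ii), and each summand undergoes at most $M+3$ further roundings.

For $M=1$, as in stochastic gradient descent with single samples, the computed update is therefore a relative perturbation of the exact update of a nearby network. This is the multiplicative form used in \cite[Definition 2.3]{KKP}, without its distributional assumptions. The relative perturbation is $O(P\eps)$ in \emph{every} layer, however small the residual is.

For $M>1$ the perturbation depends on the sample, just as the backward error of a matrix product depends on the column \cite[Section 3.5]{Higham}. We do not know whether a perturbation common to all samples can be achieved with $O(MP)$ operations.

\section{Instability of division-free algorithms}

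We now show that no rearrangement of the sums and products in backpropagation achieves the conclusion of Theorem~\ref{thm:main}.

\begin{definition}
A \emph{division-free algorithm} for a fixed architecture is a finite rooted tree that does not depend on $\eps$. An \emph{operand} at a node is, up to sign, a parameter of the NN, an entry of $x$, a real constant, or a result computed earlier on the path from the root. A \emph{computation node} adds, subtracts or multiplies two operands according to \eqref{eq:model}. A \emph{branching node} compares two operands and selects a child. A \emph{leaf} returns an array of operands.
\end{definition}

\begin{theorem}\label{thm:lower}
Consider the architecture $(1,2,2,1)$ and the input $x=1$, and let the rounding errors be independent and uniformly distributed on $[-\eps,\eps]$. For every division-free algorithm and all $\kappa,q>0$, there is a NN $\Phi$ with zero biases and dyadic rational weights in $(-1,1)$ such that, for all sufficiently small $\eps>0$,
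\[
\mathbb P\big(\text{the algorithm returns a $\kappa\eps$-gradient of $\Phi$ at $x$}\big)<q .
\]
In particular, no division-free algorithm is stable for this architecture.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its idea is that four entries of the gradient satisfy the relation \eqref{eq:conservation}. Near their common zeros, a stable algorithm has to preserve this relation to first order in every rounding error. We show that a division-free program with this property cannot produce the quadratic terms of these entries.

\begin{remark}
Theorem~\ref{thm:lower} is a statement about the model \eqref{eq:model}, in which Theorem~\ref{thm:main} is also proved. It does not exclude algorithms that use special properties of a number format to simulate a higher precision.
\end{remark}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:example}}\label{app:example}

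\begin{proof}
Put $\tau=\eps/2$ and $K=2\Lambda/\eps^2$, so that $\eps\tau K=\Lambda$. With the biases in the first column, let
\begin{gather*}
W_1=(0\mid1),\qquad W_2=(0\mid K),\qquad
W_3=\left(\begin{array}{c|c}0&K\tau\\0&K\end{array}\right),\qquad
W_4=\left(\begin{array}{c|cc}0&K&K\\0&0&K\end{array}\right),\\
W_5=(1\mid K\ \ {-K}),\qquad W_6=(2\eps\mid-\eps),\qquad W_7=(0\mid K^{-3}).
\end{gather*}

\textbf{Part 1: Proof of (b).}
The forward pass gives $\hat z^1=1$, $\hat z^2=K$ and $\hat z^3=(K^2\tau,K^2)$. The only inexact operation is $\fl(K^3\tau+K^3)=K^3$. Hence $\hat z^4=(K^3,K^3)$, $\hat z^5=1$ and $\hat z^6=\eps$, so all computed preactivations are positive. The backward pass is exact and yields
\[
\hat g^6=K^{-3},\quad \hat g^5=-\eps K^{-3},\quad \hat g^4=\eps K^{-2}(-1,1),\quad \hat g^3=(-\eps K^{-1},0),\quad \hat g^2=-\eps\tau,\quad \hat g^1=-\Lambda .
\]

\textbf{Part 2: Proof of (a).}
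In this part, all quantities are the exact ones of a perturbed network as in (a), and all implied constants are absolute. We have $z^1\in[0.8,1.2]$ and $z^2\in[K/2,2K]$. The parameters of layers $2$ to $5$ are $O(K)$, so $h^j=O(K^{j-1})$ for $1\le j\le5$.

In layer $6$, the bias lies in $[1.8\eps,2.2\eps]$ and the weight in $[-1.2\eps,-0.8\eps]$. Thus $G^7_{10}=1$ and $0\le G^7_{11}=h^6_1\le2.2\eps$. If $z^6<0$, then all remaining entries of the gradient vanish. Otherwise $h^5_1\le3$, and $G^6=O(K^{-3})=O(\eps)$. If $z^5<0$, then all remaining entries vanish again.

We may therefore assume that $0\le z^5\le3$. By \eqref{eq:backward}, $g^j=O(\eps K^{2-j})$ for $2\le j\le5$, so that $G^j=O(\eps K^{2-j}K^{j-2})=O(\eps)$ for these $j$. For the first layer we need a better bound on $g^2$. By \eqref{eq:conservation},
\[
g^2z^2=g^5z^5-\sum_{j=3}^5\langle g^j,b_j\rangle=O(\eps).
\]
As $z^2\ge K/2$, this gives $g^2=O(\eps/K)$. Hence $g^1=O(\eps)$ and $G^1=O(\eps)$.
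\end{proof}

\begin{remark}\label{rem:bounded}
Large weights can be traded for depth. Let $n=\log_2K$. Replace the first two layers by a chain of $2n$ scalar layers without bias, the first $n$ with weight $1/2$ and the others with weight $2$. Keep the numbering of the remaining layers, divide $W_3,W_4,W_5$ by $K$, and take $W_6=(2/K\mid-1)$ and $W_7=(0\mid\eps)$. All parameters are now bounded by $2$. As in Part 1, backpropagation returns $-\eps\tau K=-\Lambda$ for the bias of the $n$-th layer of the chain.

The conclusion of (a) holds for componentwise relative perturbations of size at most $1/(10n)$. Indeed, all activations are then $O(1)$, those of the chain are at least $1/(2K)$, and $h^6_1=O(1/K)$. The adjoints of layers $3$ to $6$ are $O(\eps)$. The adjoints of the chain vanish unless $0\le z^5=O(1/K)$. In that case, \eqref{eq:conservation} gives $gz=g^5(z^5-b_5)=O(\eps/K)$ at every neuron of the chain, and so $g=O(\eps)$.
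\end{remark}

\subsection{Auxiliary results}\label{app:aux}

\subsubsection{Proof of Lemma \ref{lem:shortcut}}

\begin{proof}
The indices $u,a,b$ are distinct by skew-symmetry.

(i) Only the rows $u,a,b$ change, and none of them was zero. In row $u$, two nonzero entries change and at least one becomes zero. If row $b$ was unmixed, it was nonnegative because $C_{bu}>0$. It remains so, since $C_{bu}-m\ge0$, $C_{ba}+m>0$, and rounding preserves signs. In the same way, an unmixed row $a$ was nonpositive and remains so.

(ii) There are $\rho_1,\rho_2,\rho_3\sim_{k+1}1$ with
\[
\wt C^+_{bu}=\rho_1(C_{bu}-m),\qquad \wt C^+_{ua}=\rho_2(C_{ua}-m),\qquad \wt C^+_{ba}=\rho_3(C_{ba}+m).
\]
Define $\wt C=\wt C^++\rho_3m\,(E_{bu}+E_{ua}-E_{ba})$. The added flow has zero balance. Moreover,
\[
\wt C_{bu}=\rho_1(C_{bu}-m)+\rho_3m,\qquad \wt C_{ua}=\rho_2(C_{ua}-m)+\rho_3m,\qquad \wt C_{ba}=\rho_3C_{ba}.
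\]
The first two expressions are sums of nonnegative terms, so (S2) applies to them. For all other pairs of indices, $\wt C$ agrees with $\wt C^+$ and $C$ agrees with $C^+$. Hence $\wt C\sim_{k+1}C$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:cost}}

\begin{proof}
Let $H$ be the range of $\pi_j$. Then $0\in H$ and $\#H\le N_j+1$. By \eqref{eq:transfer}, every stored entry of $D^{j-1}$ has an index in $H$. There are at most $(N_j+1)N_{j-1}\le2P_j$ such entries.

A shortcut at $u\notin H$ has $a,b\in H$, so every stored entry still has an index in $H$ while the rows outside $H$ are visited. Each of these at most $N_{j-1}$ rows has at most $N_j+1$ nonzero entries. By Lemma~\ref{lem:shortcut}(i), it needs at most $N_j$ shortcuts. Each of the at most $N_j$ rows in $H\setminus\{0\}$ needs at most $N_{j-1}$ shortcuts. This gives at most $2P_j$ shortcuts. Each creates at most one stored entry, so $C^{j-1}$ has at most $4P_j$ stored entries. By Lemma~\ref{lem:shortcut}(i), visited rows stay unmixed.

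Suppose that $\hat h^{j-1}_u=0$, so that $u\ge1$ and $\hat t^j_{vu}=0$ for all $v$. A zero term is maximal only if all terms of its sum vanish, and then the pivot is $0$. Hence $u\notin H$. Also $F^j_{vu}=0$ for all $v$. Thus row $u$ of $D^{j-1}$ is zero, and it stays zero.

Let $S_j$ be the number of stored entries of $C^j$, so that $S_L=1$ and $S_{j-1}\le4P_j$. Step 1 costs $O(S_j+P_j)$ operations. In Step 2, we split the stored entries of a row into a positive and a negative list when the row is visited. This costs $O(S_{j-1})$ comparisons in total, after which each shortcut costs $O(1)$. Step 3 costs $O(S_{j-1}+P_j)$. The forward pass, the choice of pivots and the final products cost $O(P)$. Summing over $j$ completes the proof.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:shadow}}

\begin{proof}
We go through the algorithm in reverse order. Start with $\wt C^1=C^1$ and $k_1=0$. Let $j\ge2$, and suppose that $\wt C^{j-1}\sim_{k_{j-1}}C^{j-1}$ has been constructed. Apply Lemma~\ref{lem:shortcut}(ii) to the at most $2P_j$ shortcuts of iteration $j$, from the last to the first. This yields a flow
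\[
\wt D\sim_{k_{j-1}+2P_j}D^{j-1}\qquad\text{with}\qquad\beta(\wt D)=\beta(\wt C^{j-1}).
\]

For $a<b$, the entry $D^{j-1}_{ab}$ is a computed sum of at most $S_j+P_j$ terms $\pm s_i$. Each $s_i$ is a stored entry of $C^j$ or an entry of $F^j$. By \eqref{eq:transfer}, \emph{each of these numbers occurs for at most one pair $a<b$, and at most once.} By (S1),
\[
\wt D_{ab}=\rho\,D^{j-1}_{ab}=\sum_i\pm\rho\rho_is_i,\qquad \rho\sim_{k_{j-1}+2P_j}1,\quad \rho_i\sim_{S_j+P_j}1 .
\]
Replace each $s_i$ by $\rho\rho_is_i$, and keep the numbers that occur in no sum. This defines a flow $\wt C^j\sim_{k_j}C^j$ and an array $\wt F^j\sim_{k_j}F^j$, where $k_j=k_{j-1}+3P_j+S_j$. They satisfy $T_j(\wt C^j,\wt F^j)=\wt D$, and hence \eqref{eq:shadow}.

By Lemma~\ref{lem:cost}, $k_j\le3\sum_{i\ge2}P_i+4\sum_{i\ge3}P_i+1\le7P$ for all $j$. As $C^L$ has a single stored entry, $\wt C^L=\rho\,C^L$ for some $\rho\sim_{7P}1$. The equations \eqref{eq:shadow} are linear, so we may divide all $\wt C^j$ and $\wt F^j$ by this $\rho$. This gives the claim.
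\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The operation count is part of Lemma~\ref{lem:cost}. Since $L\ge2$, $P_j\ge2$ and $N\le\max_jP_j$, we have $P\ge4$ and $N+2\le P$. The assumption gives $\eps\le1/(160P)$, so $\bar\eps\le1.002\,\eps$ and $29P\bar\eps\le0.182$. Consequently,
\begin{equation}\label{eq:numbers}
e^{2\bar\eps}\le1.01,\qquad\text{and}\qquad a\sim_kb\ \text{ implies }\ |a-b|\le1.2\,k\eps\,|b|\quad\text{for }k\le29P .
\end{equation}
Let $\wt C^j$ and $\wt F^j$ be as in Proposition~\ref{prop:shadow}.

\medskip
\textbf{Part 1: Candidates for the adjoints.}
Put $\tilde g^L_1=1$. For $j<L$ and $v\ge1$, put
\[
\tilde g^j_v=\beta_v(\wt C^j)/\hat h^j_v\quad\text{if }\hat z^j_v>0,\qquad \tilde g^j_v=\hat g^j_v\quad\text{otherwise}.
\]
Row $v$ of $C^j$ is unmixed and has at most $N$ stored entries. By (S1) and (S2),
\begin{equation}\label{eq:gclose}
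\tilde g^j_v\sim_{14P+N}\hat g^j_v .
\end{equation}
Moreover,
\begin{equation}\label{eq:balance}
\beta_v(\wt C^j)=\tilde g^j_v\hat z^j_v\qquad\text{for all }1\le j\le L\text{ and }v\ge1 .
\end{equation}
For $j=L$ this follows from $\wt C^L=C^L$. For $j<L$ and $\hat z^j_v>0$ it is the definition. For $j<L$ and $\hat z^j_v\le0$, the left side vanishes by Lemma~\ref{lem:cost}, and one of the factors on the right is zero.

\medskip
\textbf{Part 2: The terms of the preactivations.}
Fix a layer $j$ and a neuron $v$. Write $u^*=\pi_j(v)$, and let $t^j_{vu}=w^j_{vu}\hat h^{j-1}_u$ be the unrounded products. For $u\ne u^*$, define
\[
\tilde t^j_{vu}=\wt F^j_{vu}/\tilde g^j_v\quad\text{if }j\ge2\text{ and }\tilde g^j_v\ne0,\qquad \tilde t^j_{vu}=t^j_{vu}\quad\text{otherwise}.
\]
For the pivot, define
\begin{equation}\label{eq:pivot}
\tilde t^j_{vu^*}=\hat z^j_v-\sum_{u\ne u^*}\tilde t^j_{vu}.
\end{equation}
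If $j\ge2$ and $\tilde g^j_v=0$, then $\hat g^j_v=0$ by \eqref{eq:gclose}, so $\wt F^j_{vu}=0$. In all cases, therefore,
\begin{equation}\label{eq:Fexact}
\wt F^j_{vu}=\tilde g^j_v\tilde t^j_{vu}\qquad\text{for }j\ge2\text{ and }u\ne u^* .
\end{equation}

We claim that
\begin{equation}\label{eq:tclose}
|\tilde t^j_{vu}-t^j_{vu}|\le\eta\,|t^j_{vu}|\qquad\text{for all }u .
\end{equation}
Let $u\ne u^*$. For $j\ge2$ we have $\wt F^j_{vu}\sim_{14P+2}\hat g^j_vt^j_{vu}$. Together with \eqref{eq:gclose} and $N+2\le P$, this gives $\tilde t^j_{vu}\sim_{29P}t^j_{vu}$ in all cases, and \eqref{eq:tclose} follows from \eqref{eq:numbers}.

For the pivot, (S1) gives $\hat z^j_v=\sum_u\rho_ut^j_{vu}$ with $\rho_u\sim_{N+1}1$. Hence
\[
\tilde t^j_{vu^*}-t^j_{vu^*}=\sum_u(\rho_u-1)t^j_{vu}-\sum_{u\ne u^*}(\tilde t^j_{vu}-t^j_{vu}).
\]
The choice of the pivot implies $|t^j_{vu}|\le e^{2\bar\eps}|t^j_{vu^*}|$ for all $u$. Using \eqref{eq:numbers} and $(N+1)^2\le2NP$, we obtain
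\[
|\tilde t^j_{vu^*}-t^j_{vu^*}|\le1.01\cdot1.2\,\big((N+1)^2+29NP\big)\,\eps\,|t^j_{vu^*}|\le40NP\eps\,|t^j_{vu^*}| .
\]
This proves \eqref{eq:tclose}.

\medskip
\textbf{Part 3: The network $\wt\Phi$.}
If $\hat h^{j-1}_u\ne0$, put $\tilde w^j_{vu}=\tilde t^j_{vu}/\hat h^{j-1}_u$. These parameters, which include all biases, satisfy (i) by \eqref{eq:tclose}.

If $j\ge2$ and $\hat z^{j-1}_u=0$, then $\tilde g^{j-1}_u=\hat g^{j-1}_u=\fl(\sum_v\hat g^j_vw^j_{vu})$. By (S1) and \eqref{eq:gclose}, we can choose $\tilde w^j_{vu}\sim_{14P+2N}w^j_{vu}$ such that
\begin{equation}\label{eq:tie}
\tilde g^{j-1}_u=\sum_v\tilde g^j_v\tilde w^j_{vu}.
\end{equation}
These weights satisfy (i) by \eqref{eq:numbers}. In all remaining cases, put $\tilde w^j_{vu}=w^j_{vu}$. This defines $\wt\Phi$ and proves (i).

If $\hat h^{j-1}_u=0$, then $\tilde t^j_{vu}=0$ by \eqref{eq:tclose}. Thus $\tilde w^j_{vu}\hat h^{j-1}_u=\tilde t^j_{vu}$ for all indices, and \eqref{eq:pivot} becomes $\sum_u\tilde w^j_{vu}\hat h^{j-1}_u=\hat z^j_v$. Induction on $j$ proves (ii).

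\medskip
\textbf{Part 4: The exact adjoints of $\wt\Phi$.}
We check that the numbers $\tilde g^j_v$ satisfy the recursion \eqref{eq:backward} for $\wt\Phi$. Let $j\ge2$, $u\ge1$ and $\pi=\pi_j$. If $\hat z^{j-1}_u<0$, then $\tilde g^{j-1}_u=0$, as required. If $\hat z^{j-1}_u=0$, then the recursion is \eqref{eq:tie}.

Let $\hat z^{j-1}_u>0$. We use \eqref{eq:shadow} and take row sums in \eqref{eq:transfer}. Since $\beta(E_{ab})=e_a-e_b$ and $\pi(0)\ne u$, we find
\[
\tilde g^{j-1}_u\hat h^{j-1}_u=\beta_u(\wt C^{j-1})
=\sum_{v\ge1:\ \pi(v)=u}\Big(\beta_v(\wt C^j)-\sum_{u'\ne u}\wt F^j_{vu'}\Big)+\sum_{v\ge1:\ \pi(v)\ne u}\wt F^j_{vu}.
\]
By \eqref{eq:balance}, \eqref{eq:Fexact} and \eqref{eq:pivot}, the bracket equals $\tilde g^j_v\tilde t^j_{vu}$. By \eqref{eq:Fexact}, so does each term of the last sum. Hence
\[
\tilde g^{j-1}_u\hat h^{j-1}_u=\sum_v\tilde g^j_v\tilde t^j_{vu}=\hat h^{j-1}_u\sum_v\tilde g^j_v\tilde w^j_{vu},
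\]
and division by $\hat h^{j-1}_u$ gives the recursion.

It follows that $G^j_{vu}(\wt\Phi,x)=\tilde g^j_v\hat h^{j-1}_u$. By \eqref{eq:gclose}, $\widehat G\sim_{14P+N+1}G(\wt\Phi,x)$. With $N+1\le P$ and \eqref{eq:numbers}, this proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
For $w=(a,B,c)\in\R^2\times\R^{2\times2}\times\R^2$, let $\Phi_w$ be the NN with zero biases and $A_1=a$, $A_2=B$, $A_3=c^T$. Define
\[
Q(w)=(Ba,\,B^Tc)\in\R^4,\qquad\sigma(w)=(c,\,-a)\in\R^4,\qquad\text{so that}\quad\langle\sigma(w),Q(w)\rangle=0 .
\]
Let $\Omega$ be the open set of all $w\in(-1,1)^8$ for which $a$ and $Ba$ have positive entries. For $w\in\Omega$, the entries $(G^3_{11},G^3_{12},G^1_{10},G^1_{20})$ of $G(\Phi_w,1)$ form the vector $Q(w)$.

For a leaf $\lambda$, the computation nodes on the path to $\lambda$ express the corresponding four outputs as a polynomial map $Y_\lambda(w,\delta)$, where $\delta=(\delta_k)$ lists the rounding errors. Call $\lambda$ \emph{exact} if $Y_\lambda(\cdot,0)=Q$ identically. Let $\Omega'$ be the set of dyadic points $w\in\Omega$ such that $Y_\lambda(w,0)\ne Q(w)$ for every leaf that is not exact. This condition removes only finitely many proper algebraic sets, so $\Omega'$ is dense in $\Omega$. Finally, define the polynomials
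\[
r_{\lambda,k}(w)=\Big\langle\sigma(w),\frac{\partial Y_\lambda}{\partial\delta_k}(w,0)\Big\rangle .
\]

Suppose that the theorem fails for some algorithm and some $\kappa,q$. Call a run \emph{successful} if it returns a $\kappa\eps$-gradient. Then, for every $w\in\Omega'$, the probability of success is at least $q$ along some sequence $\eps\to0$. Let $q'$ be $q$ divided by the number of leaves.

\medskip
\textbf{Part 1:} \emph{For every $w\in\Omega'$ there is an exact leaf $\lambda$ with}
\begin{equation}\label{eq:rbound}
|r_{\lambda,k}(w)|\le2\kappa\,\|Q(w)\|_1/q'\qquad\text{for all }k .
\end{equation}
Along a subsequence, there is a fixed leaf $\lambda$ such that, with probability at least $q'$, the run is successful and ends in $\lambda$. On this event, the perturbed network of Definition~\ref{def:stable} has zero biases. It is thus $\Phi_{\tilde w}$ for some $\tilde w$ with $\|\tilde w-w\|_\infty\le\kappa\eps$. For small $\eps$ we have $\tilde w\in\Omega$, and so $|Y_\lambda(w,\delta)-Q(\tilde w)|\le\kappa\eps|Q(\tilde w)|$ entrywise. Letting $\eps\to0$ gives $Y_\lambda(w,0)=Q(w)$. As $w\in\Omega'$, the leaf $\lambda$ is exact.

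On the same event, the identity $\langle\sigma(\tilde w),Q(\tilde w)\rangle=0$ yields
\begin{align*}
|\langle\sigma(w),Y_\lambda(w,\delta)\rangle|
&\le|\langle\sigma(w)-\sigma(\tilde w),Q(\tilde w)\rangle|+|\langle\sigma(w),Y_\lambda(w,\delta)-Q(\tilde w)\rangle|\\
&\le2\kappa\eps\,\|Q(w)\|_1+O(\eps^2).
\end{align*}
Taylor expansion gives $\langle\sigma(w),Y_\lambda(w,\delta)\rangle=\sum_kr_{\lambda,k}(w)\delta_k+O(\eps^2)$. Both remainders are uniform in $\delta$. If $r_{\lambda,k}(w)\ne0$, then conditioning on all errors other than $\delta_k$ shows that
\[
\mathbb P\Big(\Big|\sum_ir_{\lambda,i}(w)\delta_i\Big|\le t\Big)\le\frac{t}{\eps\,|r_{\lambda,k}(w)|}\qquad\text{for all }t\ge0 .
\]
Therefore $q'|r_{\lambda,k}(w)|\le2\kappa\|Q(w)\|_1+O(\eps)$, and \eqref{eq:rbound} follows.

\medskip
\textbf{Part 2:} \emph{Passing to the zeros of $Q$.}
Write $(a_1,a_2)^\perp=(-a_2,a_1)$ and define
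\[
\psi(a,c,s)=\big(a,\ s\,c^\perp(a^\perp)^T,\ c\big),\qquad I=\{f\in\R[w]:f\circ\psi=0\}.
\]
Then $Q\circ\psi=0$. The ideal $I$ is prime, because $\R[a,c,s]$ has no zero divisors. Since $\psi(ta,tc,s/t)=t\,\psi(a,c,s)$ for $t\ne0$, the homogeneous parts of an element of $I$ lie in $I$. The eight components of $\psi$ are distinct monomials up to sign, and hence linearly independent. It follows that
\begin{equation}\label{eq:nolinear}
\text{every element of $I$ has zero linear part.}
\end{equation}

Each point $w^*\in\psi((0,1)^5)$ lies in the closure of $\Omega$, as one sees by adding a small positive number to all entries of $B$. Choose points of $\Omega'$ that converge to $w^*$. Infinitely many of them satisfy \eqref{eq:rbound} with the same exact leaf $\lambda$. As $Q(w^*)=0$, we get $r_{\lambda,k}(w^*)=0$ for all $k$. Hence the polynomial
\[
\prod_{\lambda\text{ exact}}\ \sum_k(r_{\lambda,k}\circ\psi)^2
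\]
vanishes on $(0,1)^5$, and so it vanishes identically. One of its factors is then zero. Thus there is an exact leaf $\lambda$ with $r_{\lambda,k}\in I$ for all $k$.

\medskip
\textbf{Part 3:} \emph{The contradiction.}
Consider the program on the path to this leaf, in exact arithmetic. Let $y_k=y_k'\circ y_k''\in\R[w]$ be the value of its node $k$, where $\circ\in\{+,-,\times\}$. Let $J_k(w)\in\R[w]^4$ be the derivative of the four outputs with respect to an additive perturbation of that node. By the chain rule,
\[
r_{\lambda,k}=y_k\,\langle\sigma,J_k\rangle .
\]
Suppose that $J_k(0)\ne0$. Then $\langle\sigma,J_k\rangle$ has the nonzero linear part $\langle\sigma(w),J_k(0)\rangle$, so it is not in $I$ by \eqref{eq:nolinear}. As $I$ is prime, $y_k\in I$. If node $k$ is a multiplication, then also $y_k'\in I$ or $y_k''\in I$. Write $[f]_i$ for the homogeneous part of $f$ of degree $i$. Using \eqref{eq:nolinear} again, we conclude that
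\begin{equation}\label{eq:vanish}
J_k(0)\,[y_k']_1[y_k'']_1=0\qquad\text{for every multiplication node }k .
\end{equation}

On the other hand, inputs and constants have no quadratic part. At an addition or subtraction we have $[y_k]_2=[y_k']_2\pm[y_k'']_2$, and at a multiplication we have
\[
[y_k]_2=y_k'(0)\,[y_k'']_2+y_k''(0)\,[y_k']_2+[y_k']_1[y_k'']_1 .
\]
This is the linearisation of the program at $w=0$, with the additive perturbation $[y_k']_1[y_k'']_1$ at each multiplication node. Therefore
\[
[Y_\lambda(\cdot,0)]_2=\sum_{k\text{ multiplication}}J_k(0)\,[y_k']_1[y_k'']_1 ,
\]
which is zero by \eqref{eq:vanish}. But $\lambda$ is exact, so the left side equals $Q\ne0$. This contradiction completes the proof.
\end{proof}

\end{document}
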